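\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\Con}{\textit{Con}}
\newcommand{\df}{\rightsquigarrow}
\newcommand{\G}{\mathcal{G}}
\begin{document}

\title{Default Inference from Infinite States:\\
Cut Suffices, or No Countable Rules Do}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Default Inference from Infinite States}
\institute{}
\maketitle

\begin{abstract}
Zhang proved that, for finite sets of premises, cautious cut characterizes
skeptical inference in normal default structures with auxiliary tokens, and
that adding cautious monotony characterizes the case of unique extensions.
Extensions, however, are defined for all information states. We ask what
becomes of the two theorems when the premises may be infinite. We work with a
countably infinite set of tokens and, like Zhang, with trivial entailment.

The first theorem gives way to a dichotomy. If every infinite consistent set
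has a finite subset lying in only one maximal consistent set, then cut still
characterizes skeptical inference. For {\em every} other consistency
predicate, no set of rules characterizes it, even if each rule may mention
countably many states. In both cases an inference operator is representable
exactly when it satisfies cut and some default structure draws at least its
conclusions, and two iterations per extension suffice. The second theorem can
be repaired for all consistency predicates: operators representable with
unique extensions are characterized by cut, cautious monotony and one further
axiom, a strict strengthening of supracompactness.
\end{abstract}

\section*{Introduction}

A body of information need not be finite. In domain theory, finite pieces of
information serve as approximations, and the objects of interest are usually
their limits. For ordinary entailment the distinction is harmless, since the
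consequences of a set are the consequences of its finite subsets. For
nonmonotonic inference it matters. A conclusion may be drawn at every finite
stage and lost in the limit, or drawn in the limit and at no finite stage.

Default domain theory \cite{zr1,zr2} adds Reiter's normal defaults
\cite{reiter} to Scott's information systems and assigns extensions to every
information state. Zhang \cite{zhang} proved two representation theorems in
this setting. Every reflexive, consistency-preserving consequence relation
obeying cautious cut is the skeptical relation of a default structure on a
larger token set. If cautious monotony also holds, the structure can be chosen
to have unique extensions. Both theorems hold for any user-defined consistency
predicate, but both concern finite premises only.

Which operators on {\em all} states arise by skeptical inference, and can they
be axiomatized? The consistency predicate, which plays no part in the finite
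answer, turns out to decide the matter. For a countably infinite token set with
trivial entailment we prove the following.

\begin{itemize}
\item {\em A dichotomy} (Theorem~\ref{dichotomy}). Call the consistency
predicate {\em tame} if every infinite consistent set has a finite subset with
only one maximal consistent superset. For a tame predicate, cut is a complete
axiom. For any other, there is a Borel operator that is not representable,
although any countably many of its values belong to a representable operator.
One inconsistent pair of tokens is enough to produce this situation.

\item {\em A criterion for every consistency predicate}
(Theorem~\ref{criterion}). An operator satisfying cut is representable as soon
as some default structure infers at least as much. The excess can always be
removed, and every extension can be reached in two iterations.

\item {\em Unique extensions} (Theorem~\ref{unique}). Here there is always an
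axiomatization. It consists of cut, cautious monotony, and an axiom that we
call stable compactness.
\end{itemize}

The criterion of Theorem~\ref{criterion} refers to a default structure, so it
is not an axiom about the operator alone. The dichotomy says exactly when it
can be replaced by rules that each involve countably many states.

\bigskip
{\bf Related work}. The closest results are those of Zhang \cite{zhang} and of
Zhang and Rounds \cite{zr2}. We reuse the device, found in \cite{zhang}, of a
token $[X]$ naming a finite set $X$. Makinson \cite{makinson} showed that
skeptical default inference satisfies cut for arbitrary premises. Freund and
Lehmann \cite{fl} studied the passage from finitary to infinitary cumulative
operators, and represented them by models in the style of \cite{klm}.
Supracompactness is due to Freund. Marek, Treur and Truszczy\'nski \cite{mtt}
studied which families of theories are the extensions of one default theory,
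with the premises fixed. Coding branches of a tree as extensions is an idea of
Marek, Nerode and Remmel \cite{mnr}. Schlechta \cite{schlechta} and Ben-Naim
\cite{bennaim} proved that preferential and pivotal consequence, respectively,
have no ``normal'' characterization. From that line of work we take the strategy
of finding an unrepresentable object all of whose small parts are
representable. Our obstruction is of another kind: it concerns how many
premises a default derivation reads before it reaches a conclusion.

\section{Default structures on arbitrary states}

This section fixes the notation and proves a normal form.

\subsection{States and extensions}

A {\em consistency predicate} on a token set is a family of finite sets that
contains all singletons and is closed under subsets. A set is
{\em consistent}, or a {\em state}, if all its finite subsets are in the
family. A {\em default structure} $\underline B=(B,\Con^*,\Delta)$ consists of
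a token set, a consistency predicate, and a set of normal defaults
$\frac{P\,:\,a}{a}$ with $P\in\Con^*$. We abbreviate such a default to
$P\df a$. As in the representation theorems of \cite{zhang}, entailment is
just membership. For a state $X$ and a set $W\subseteq B$, put
$\phi(X,W,0)=X$ and
\[
\phi(X,W,i+1)=\phi(X,W,i)\cup
\{a\mid P\df a,\ P\subseteq\phi(X,W,i),\ W\cup\{a\}\text{ consistent}\}.
\]
Then $W$ is an {\em extension} of $X$ if $W=\bigcup_i\phi(X,W,i)$.

Say that $W\supseteq X$ is {\em generated from $X$} if each token of $W$ ends a
finite sequence in $W$ whose every term either lies in $X$ or follows by a
default from earlier terms. Say that $W$ is {\em closed} if it contains $a$
whenever $P\df a$, $P\subseteq W$ and $W\cup\{a\}$ is consistent. The next
lemma is standard.

\begin{lemma}\label{basic}
Let $X$ be a state.
\begin{enumerate}
\item The extensions of $X$ are the closed consistent sets generated from $X$.
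They are also the maximal consistent sets generated from $X$.
\item Every consistent set generated from $X$ lies in an extension of $X$.
\item An extension $W$ of $X$ is an extension of every $Z$ with
$X\subseteq Z\subseteq W$.
\end{enumerate}
\end{lemma}

\begin{proof}
An extension is consistent, since otherwise no default would apply and it would
equal $X$. It is plainly closed and generated from $X$. Conversely, for a
consistent $W\supseteq X$, closure gives $\bigcup_i\phi(X,W,i)\subseteq W$ and
generation gives the reverse inclusion. A maximal consistent generated set is
closed. A closed one is maximal, because the first term outside it in a
generating sequence of a larger one would violate closure. Now (2) follows
from Zorn's lemma, and (3) from (1). \qed
\end{proof}

A {\em derivation from $X$} is a finite set $D$ generated from $D\cap X$. If $W$
is generated from $X$, then each finite subset of $W$ lies in a derivation
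$D\subseteq W$ from $X$. If $D\cap X\subseteq Z$, then $Z\cup D$ is generated
from $Z$.

When we build a structure, we describe its consistent sets by conditions that
hold of a set exactly when they hold of all its finite subsets. Defaults with
inconsistent preconditions are tacitly omitted.

\subsection{Shallow extensions}

For the rest of the paper, fix a countably infinite set $A$ with a consistency
predicate $\Con$. A structure is {\em over $A$} if $B\supseteq A$ and $\Con^*$
agrees with $\Con$ on subsets of $A$. It is {\em countable} if $B$ is. The
{\em visible part} of a set $W$ is $W\cap A$.

Zhang observed that his constructions need at most three iterations. In fact
any structure can be made shallow, on all states of $A$ at once.

\begin{lemma}\label{flat}
For every structure $\underline B$ over $A$ there is a structure
$\underline B^\flat$ over $A$, countable if $\underline B$ is, with the
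following properties for each state $X\subseteq A$. The extensions of $X$ in
the two structures have the same visible parts, and each extension $W$ of $X$
in $\underline B^\flat$ equals $\phi(X,W,2)$.
\end{lemma}

\begin{proof}
A {\em record} is a pair $(Y,S)$ in which $S\subseteq B$ is finite, consistent
and generated from $Y\subseteq A$. Its {\em premises} are the tokens of $Y$ and
its {\em conclusions} are those of $(S\cap A)\setminus Y$. The tokens of
$\underline B^\flat$ are those of $A$ and the records. Put
\[\textstyle \pi(W)=(W\cap A)\cup\bigcup\{S\mid (Y,S)\in W\}.\]
Let $W$ be consistent if $\pi(W)$ is consistent and no token is both a premise
and a conclusion of records in $W$. For each record $r=(Y,S)$ take the defaults
$Y\df r$ and $\{r\}\df a$, where $a$ is a conclusion of $r$.

Let $W$ be an extension of $X$ in $\underline B^\flat$. A visible token of $W$
outside $X$ is a conclusion of a record in $W$, so it is not a premise of one.
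Hence all records in $W$ have their premises in $X$, and $W=\phi(X,W,2)$. The
set $V=\pi(W)$ is consistent and generated from $X$, and $V\cap A=W\cap A$
because $W$ is closed.

Suppose that $V$ is not closed, say $P\df b$ with $P\subseteq V$, $b\notin V$
and $V\cup\{b\}$ consistent. Choose finitely many records $(Y_i,S_i)\in W$
covering those tokens of $P$ that occur in records of $W$. The remaining tokens
of $P$ form a set $P_0\subseteq X$. Consider the record
\[\textstyle r=\bigl(P_0\cup\bigcup_iY_i,\ \ P_0\cup\{b\}\cup\bigcup_iS_i\bigr).\]
Each visible token of $r$ either has the role it has in $W$ or occurs in no
record of $W$. So $W\cup\{r\}$ is consistent, whence $r\in W$ and $b\in V$, a
contradiction. Thus $V$ is an extension of $X$ in $\underline B$.

Conversely, let $V$ be an extension of $X$ in $\underline B$. The set $X$,
together with the records $(D\cap X,D)$ for all derivations $D\subseteq V$ from
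$X$, is consistent and generated from $X$. So it lies in an extension $W$ of
$X$. Then $\pi(W)\supseteq V$ is an extension of $X$, and therefore equals $V$.
\qed
\end{proof}

\section{Axioms for inference operators}

An {\em operator} is a map $C$ from states of $A$ to states of $A$ with
$X\subseteq C(X)$. It is {\em Borel} if it is so for the topology inherited
from the Cantor space $2^A$.

\begin{definition}
A structure over $A$ {\em represents} $C$ if, for every state $X\subseteq A$,
\[\textstyle C(X)=A\cap\bigcap\{W\mid W\text{ is an extension of }X\}.\]
It {\em bounds} $C$ if every extension of every state $X\subseteq A$ contains
$C(X)$.
\end{definition}

The two familiar axioms read as follows.
\[
\begin{array}{ll}
\text{Cut:}& X\subseteq Z\subseteq C(X)\ \Rightarrow\ C(Z)\subseteq C(X).\\
\text{Cautious monotony:}\quad&
X\subseteq Z\subseteq C(X)\ \Rightarrow\ C(X)\subseteq C(Z).
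\end{array}
\]
The first is called cautious cut in \cite{zhang}. An operator satisfying both
is {\em cumulative}. By Lemma~\ref{basic}(3), representable operators satisfy
cut. The converse fails.

\begin{example}\label{pair}
Let $A=\{p,q,x_0,x_1,\dots\}$, and let a set be consistent unless it contains
both $p$ and $q$. Write $N=\{x_i\mid i\ge0\}$ and $N_k=\{x_i\mid i<k\}$. Put
$C(N)=N\cup\{p\}$ and $C(N_k)=N_k\cup\{q\}$, and let $C$ fix all other states.
This operator is cumulative. In a structure bounding it, an extension of $N$
would contain a derivation of $p$, which uses only some $N_k$. Some extension of
$N_k$ would then contain both $p$ and $q$. So no structure bounds $C$.
\end{example}

One might hope to exclude this example by a compactness axiom and so regain
completeness. To discuss all such attempts together, we use a generous notion
of axiom.

\begin{definition}
A {\em countable rule} is a property of operators whose truth depends only on
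their values at a fixed countable set of states. A set of rules
{\em axiomatizes} the class of operators that satisfy all of them.
\end{definition}

Each instance of cut, of cautious monotony or of the Loop rule of \cite{klm} is
a countable rule. So is each instance of compactness, which involves one state
and its finite subsets. Rules need not be definable, and there may be any
number of them.

\begin{definition}
A finite consistent set is {\em decisive} if it lies in exactly one maximal
consistent set. The predicate $\Con$ is {\em tame} if every infinite state has
a decisive subset.
\end{definition}

For instance, $\Con$ is tame if all sets are consistent, and also if no
infinite set is. The predicate of Example~\ref{pair} is not tame. Neither is the
usual consistency of literals over infinitely many atoms.

\begin{theorem}\label{dichotomy}
Let $\Con$ be a consistency predicate on a countably infinite set.
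\begin{enumerate}
\item If $\Con$ is tame, an operator is representable if and only if it
satisfies cut. A Borel operator satisfying cut is then represented by a
countable structure.
\item If $\Con$ is not tame, there is a Borel operator that is not
representable, but agrees on each countable set of states with an operator
represented by a countable structure. Hence no set of countable rules
axiomatizes the representable operators, or those represented by countable
structures.
\end{enumerate}
\end{theorem}

The next two sections prove the two parts.

\section{Representation theorems}

We begin with a result that holds for every consistency predicate.

\begin{theorem}\label{criterion}
An operator $C$ is representable if and only if it satisfies cut and some
structure bounds it. The representation can be chosen so that all extensions of
states of $A$ are reached in two iterations. If $C$ is Borel and the bounding
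structure is countable, the representation can also be chosen countable.
\end{theorem}

The conditions are clearly necessary. For the converse we cannot use a default
$X\df[X]$, since $X$ may be infinite. Instead we run the bounding structure on
hidden copies of the tokens. Meanwhile we guess a state $Y$, check the guess one
token at a time, and make visible only what lies in $C(Y)\setminus Y$. If the
check stops or fails, we make the whole hidden result visible.

\begin{example}
Let all subsets of $N\cup\{a\}$ be consistent, with $N$ and $N_k$ as in
Example~\ref{pair}. Suppose that $a$ is to be inferred from every $N_k$ but not
from $N$. Take new tokens $\rho_n,\bar\rho_n$, make $\bar\rho_n$ inconsistent
with $\rho_m$ for $m>n$, and use the defaults $N_n\df\rho_n$,
$\{\rho_n\}\df\bar\rho_n$ and $\{\bar\rho_n\}\df a$. From $N_k$ the check must
stop, so $a$ is inferred. From $N$ there is an extension containing all the
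$\rho_n$, and it omits $a$.
\end{example}

For the general construction, let $C$ satisfy cut and let
$\underline B=(B,\Con^*,\Delta)$ bound it. Enumerate $A$ as $a_0,a_1,\dots$. For
a state $X\subseteq A$, let $d_X(n)$ be $0$, $1$ or $2$ according as $a_n$ lies
in $X$, in $C(X)\setminus X$, or outside $C(X)$.

Choose a set $I$ and a tree $T$ of finite sequences over $\{0,1,2\}\times I$
such that the first coordinates of its infinite branches are exactly the
sequences $d_X$. One can always take the initial segments of the sequences
$(d_X(n),X)_{n\ge0}$. If $C$ is Borel, the set of all $d_X$ is analytic. Every
analytic subset of $\{0,1,2\}^\omega$ is the projection of the branches of a
tree on $\{0,1,2\}\times\omega$ \cite[\S\S14, 25]{kechris}, so in this case we
take $T$ countable. For a node $\rho\in T$, let $\rho^i$ be the set of tokens
$a_n$ such that entry $n$ of $\rho$ has first coordinate $i$.

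The structure $\underline R$ has the tokens of $A$, a copy $b'$ of each
$b\in B$, the nodes $\rho\in T$, and a {\em stop token} $\bar\rho$ for each
node. A set $W$ is consistent if
\begin{itemize}
\item $(W\cap A)\cup\{b\mid b'\in W\}$ is consistent in $\underline B$;
\item the nodes in $W$ form a chain;
\item $W$ has at most one stop token, and if $\bar\rho\in W$ then all nodes in
$W$ are initial segments of $\rho$.
\end{itemize}
The defaults are
\[
\begin{array}{ll}
\text{(R1)}\quad&\{a\}\df a'\text{ for }a\in A,\text{ and }
P'\df b'\text{ for }P\df b\text{ in }\Delta;\\
\text{(R2)}&\rho^0\df\rho\text{ and }\{\rho\}\df\bar\rho;\\
\text{(R3)}&\{\rho,a'\}\df a\text{ for }a\in\rho^1;\\
\text{(R4)}&\{\bar\rho,a'\}\df a\text{ for }a\in A,\text{ and }
\{\rho,r,a'\}\df a\text{ for }a\in A,\ r\in\rho^2.
\end{array}
\]
This is a structure over $A$.

\begin{lemma}\label{sound}
$\underline R$ bounds $C$.
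\end{lemma}

\begin{proof}
Let $W$ be an extension of $X\subseteq A$, and let $V=\{b\mid b'\in W\}$. By
(R1) and closure, $W\cap A\subseteq V$ and $V$ is closed in $\underline B$. A
visible token outside $X$ enters $W$ only after its copy does. So every copy
first enters from a token of $X$ or by a copied default, and $V$ is generated
from $X$. Thus $V$ is an extension of $X$ in $\underline B$, and
$C(X)\subseteq V$. Note that adding tokens of $V\cap A$ to $W$ preserves
consistency.

If $W$ contains a stop token, or a node $\rho$ together with a token of
$\rho^2$, then (R4) gives $C(X)\subseteq V\cap A\subseteq W$.

Suppose it contains neither. The root is in $W$, and $W$ has no longest node
$\rho$, since otherwise $\bar\rho$ could be added. So the nodes of $W$ determine
an infinite branch, with first coordinate $d_Y$ for some state $Y$. By (R2) we
have $Y\subseteq W$, and by assumption $W\cap A\subseteq C(Y)$. No default (R4)
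has its precondition in $W$, so all visible tokens of $W$ outside $X$ lie in
$C(Y)\setminus Y$. Hence $Y\subseteq X\subseteq C(Y)$, and cut gives
$C(X)\subseteq C(Y)$. A token $a\in C(X)\setminus X$ therefore lies in $\rho^1$
for some $\rho\in W$. Since $a'\in W$, (R3) puts $a$ in $W$. \qed
\end{proof}

\begin{lemma}\label{exact}
Every state $X\subseteq A$ has an extension in $\underline R$ with visible part
$C(X)$.
\end{lemma}

\begin{proof}
Take an extension $V$ of $X$ in $\underline B$, and an infinite branch with
first coordinate $d_X$. Let $W$ consist of $C(X)$, the copy $V'$, and the nodes
of the branch. It is consistent because $C(X)\subseteq V$, and it is generated
from $X$ by (R1)--(R3). It is closed under (R1) because $V$ is closed and
contains $C(X)$. No further node and no stop token is consistent with the
branch. The applicable defaults (R3) have their conclusions in $C(X)$, and no
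default (R4) has its precondition in $W$. So $W$ is closed. \qed
\end{proof}

\begin{proof}[Theorem~\ref{criterion}]
By Lemmas~\ref{sound} and~\ref{exact}, $\underline R$ represents $C$. It is
countable when $B$ and $T$ are. Now apply Lemma~\ref{flat}. \qed
\end{proof}

For example, every monotone idempotent operator is representable, compact or
not. It satisfies cut, and the defaults $\emptyset\df a$ for $a\in A$ bound it.
Indeed, an extension of $X$ is then a maximal state $M$, and
$C(X)\subseteq C(M)=M$.

\begin{proof}[Theorem~\ref{dichotomy}(1)]
Let $\Con$ be tame and let $C$ satisfy cut. By Theorem~\ref{criterion} it
suffices to find a countable bound. For $Y\in\Con$, let $F_Y$ be the maximal
state containing $Y$ if $Y$ is decisive, and let $F_Y=C(Y)$ otherwise. Add
tokens $[Y]$, with defaults $Y\df[Y]$ and $\{[Y]\}\df a$ for $a\in F_Y$. The
consistent sets are the states of $A$ and the subsets of the sets
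$F_Y\cup\{[Y]\}$.

Every state $X$ satisfies $Y\subseteq X\subseteq F_Y$ for some $Y\in\Con$: take
$Y=X$ if $X$ is finite, and a decisive subset otherwise. So $X$ is not closed,
and each extension of $X$ has the form $F_Y\cup\{[Y]\}$ with
$Y\subseteq X\subseteq F_Y$. If $Y$ is decisive, then $C(X)\subseteq F_Y$
because $C(X)$ is a consistent superset of $Y$. Otherwise $C(X)\subseteq F_Y$ by
cut. \qed
\end{proof}

\section{The failure of countable rules}

Throughout this section $\Con$ is not tame. Let $\G$ be a set of functions from
the positive integers to the natural numbers. It is {\em dominated} if there is
an $f$ such that each $g\in\G$ has $g(m)<f(m)$ for all but finitely many $m$.
Countable sets are dominated, by diagonalization. The set of all functions is
not. We construct operators $C_\G$ with the following property.

\begin{theorem}\label{dominated}
$C_\G$ is representable if and only if $\G$ is dominated. In that case a
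countable structure bounds $C_\G$.
\end{theorem}

The idea is that an extension of an infinite state $N$ must derive tokens
$b_1,b_2,\dots$, and reads some number $f(m)$ of premises to obtain $b_m$. Each
$g\in\G$ contributes one value of the operator, and this value forces $f$ to
exceed $g$ eventually.

Fix an infinite state $\Omega$ with no decisive subset. Let $u,v$ range over the
nonempty finite sequences of natural numbers. Write $|u|$ for the length of $u$
and $\ell(u)$ for its last entry. We give distinct tokens of $\Omega$ the names
\[c,\qquad x_i\ (i\ge0),\qquad b_m\ (m\ge1),\qquad s_u,\ e_u .\]
List the names in order type $\omega$, with $e_u$ directly after $s_u$. Place
$s_u$ after $c$, after $x_i$ for $i<\ell(u)$, after $b_j$ for
$j\le\max(|u|,\ell(u))$, and after $s_v$ for the proper prefixes $v$ of $u$.
Assign tokens to the names in this order.

When $e_u$ has been assigned, let $\Omega_u$ be the finite set of tokens named
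so far. It lies in two maximal states, and their union is inconsistent. So there
are finite sets $P_u,Q_u$, disjoint from $\Omega_u$, such that
\[
\Omega_u\cup P_u\text{ and }\Omega_u\cup Q_u\text{ are consistent, but }
\Omega_u\cup P_u\cup Q_u\text{ is not.}
\]
Choose all later tokens outside $P_u\cup Q_u$. Then no named token belongs to
any $P_u$ or $Q_u$. Put
\[
\begin{array}{l}
N=\{x_i\mid i\ge0\},\qquad N_k=\{x_i\mid i<k\},\qquad K=\{b_m\mid m\ge1\},\\[1ex]
S_u=\{s_v\mid v\text{ is a prefix of }u\},\qquad
S_g=\{s_v\mid v\text{ is a prefix of }g\},\\[1ex]
Y_u=N_{\ell(u)}\cup S_u,\qquad
V_u=Y_u\cup\{b_{|u|},c,e_u\}\subseteq\Omega_u ,
\end{array}
\]
where $u$ counts as a prefix of itself. Define $C=C_\G$ by
\[
\begin{array}{rcl}
C(N)&=&N\cup K,\\
C(N\cup S_g)&=&N\cup S_g\cup\{c\}\qquad(g\in\G),\\
C(N_k)&=&N_k\cup\{s_v\mid\ell(v)<k\},\\
C(Y_u)&=&Y_u\cup\{e_u\}\cup P_u,\\
C(V_u)&=&\Omega_u\cup Q_u .
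\end{array}
\]
Call the states on the left {\em listed}, and let $C$ fix all other states. All
values are consistent, so $C$ is an operator.

\begin{lemma}\label{hascut}
$C_\G$ satisfies cut.
\end{lemma}

\begin{proof}
It suffices to see that no listed $Z,Z'$ satisfy $Z\subsetneq Z'\subseteq C(Z)$.
This is clear for $Z=N$ and $Z=N\cup S_g$. For $Z=N_k$, the state $Z'$ would be
$Y_u$ or $V_u$ with $\ell(u)=k$, but then $s_u\notin C(N_k)$. For $Z=Y_u$, the
only candidate consisting of named tokens is $Y_u\cup\{e_u\}$, which is not
listed. Finally, $V_u$ is the only listed state containing $e_u$. \qed
\end{proof}

\begin{lemma}\label{necessary}
If some structure bounds $C_\G$, then $\G$ is dominated.
\end{lemma}

\begin{proof}
Take an extension $W$ of $N$ in such a structure. For each $m$, choose a
derivation $D_m\subseteq W$ from $N$ that contains $b_m$, and a number
$f(m)\ge m$ with $D_m\cap N\subseteq N_{f(m)}$.

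We first show that $W$ remains consistent when all the tokens $s_v$ are added.
Let $D\subseteq W$ be a derivation from $N$, and $S$ a finite set of such
tokens. For large $k$ we have $D\cap N\subseteq N_k$ and $S\subseteq C(N_k)$.
The set $N_k\cup D\subseteq W$ is consistent and generated from $N_k$, so it
lies in an extension of $N_k$. That extension contains $S$. Hence $D\cup S$ is
consistent, as required.

Suppose that some $g\in\G$ has $g(m)\ge f(m)$ for infinitely many $m$. The set
$W\cup S_g$ is consistent and generated from $N\cup S_g$, so it lies in an
extension $W'$ of $N\cup S_g$. Choose a derivation $D\subseteq W'$ from
$N\cup S_g$ that contains $c$. Take $m$ with $g(m)\ge f(m)$, so large that
$u=(g(1),\dots,g(m))$ satisfies
\[D\cap(N\cup S_g)\subseteq N_m\cup S_u .\]
Since $\ell(u)\ge f(m)\ge m$, the set $Y_u\cup D_m\cup D\subseteq W'$ is
generated from $Y_u$. So it lies in an extension $W''$ of $Y_u$. Now $W''$
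contains $b_m$, $c$ and $C(Y_u)$, and hence contains $V_u$ and $P_u$. By
Lemma~\ref{basic}(3) it is an extension of $V_u$, so it also contains
$\Omega_u\cup Q_u$. This contradicts its consistency. \qed
\end{proof}

\begin{lemma}\label{sufficient}
If $\G$ is dominated, then a countable structure bounds $C_\G$.
\end{lemma}

\begin{proof}
Let $f$ dominate $\G$, with $f(m)\ge m$. Add tokens $t_k$ for $k\ge0$, and a
{\em bracket} $[Z]$ for each finite listed state $Z$. The defaults are
\[
\begin{array}{ll}
\text{(D1)}\quad&N_{f(m)}\df b_m,\qquad N_k\cup\{s_v\}\df t_k,\qquad
\{t_k\}\df c;\\
\text{(D2)}&Z\df[Z],\qquad\{[Z]\}\df a\ \text{ for }a\in C(Z).
\end{array}
\]
Define consistent supersets $M(Z)$ of $C(Z)$ by
\[
\begin{array}{c}
M(N_k)=C(N_k)\cup K,\qquad M(V_u)=C(V_u),\\[.5ex]
M(Y_u)=C(Y_u)\cup\{c\}\cup\{b_j\mid j\le\ell(u)\}\subseteq\Omega_u\cup P_u .
\end{array}
\]
A set $W$ is consistent if $W\cap A$ is a state and the following hold.
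\begin{itemize}
\item[(a)] If $t_k,s_u\in W$, then $\ell(u)<\max(k,f(|u|))$.
\item[(b)] If $W$ contains some $t_k$, then it contains no pair
$\{b_{|u|},e_u\}$ and no bracket $[N_j]$ or $[V_u]$.
\item[(c)] $W$ has at most one bracket, and $[Z]\in W$ implies
$W\cap A\subseteq M(Z)$.
\item[(d)] $W$ contains no triple $\{[Y_u],b_{|u|},c\}$.
\end{itemize}
Let $W$ be an extension of a listed state $Z$. We must show $C(Z)\subseteq W$.

Suppose first that $Z$ is infinite. Each $M(Z')$ meets $N$ in a finite set, so
$W$ has no bracket and is generated by (D1). If $Z=N$, then $W=N\cup K$. If
$Z=N\cup S_g$, choose $k$ greater than $g(m)$ for the finitely many $m$ with
$g(m)\ge f(m)$. Since $W\cap A\subseteq Z\cup K\cup\{c\}$, the set
$W\cup\{t_k,c\}$ is consistent. Closure gives $t_k\in W$, and then $c\in W$.

Now let $Z$ be finite. There are four steps.

{\em Step 1: if $[Z']\in W$, then $Z'=Z$.} Since $W$ has no other bracket, the
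precondition $Z'$ was obtained by (D1) alone. So $Z'\subseteq Z\cup K\cup\{c\}$,
while $Z\subseteq M(Z')$ by (c). If $Z'=N_k$, then $Z\cap N=N_k$ and $Z$
contains no $s_u$ with $\ell(u)=k$, so $Z=N_k$. If $Z'=Y_u$, then the tokens
$s_v$ in $Z$ are exactly those of $S_u$. Hence $Z$ is $Y_u$ or $V_u$, and (d)
excludes $V_u$. If $Z'=V_u$, then $e_u\in Z$, so $Z=V_u$.

{\em Step 2: if $Z=Y_u$ and $t_k\in W$, then $b_{|u|}\notin W$.} By Step~1, the
only new visible tokens that (D2) can add are $e_u$ and those of $P_u$. So
$W\cap N=N_{\ell(u)}$, and the precondition of $t_k$ gives $k\le\ell(u)$. By (a),
$\ell(u)<f(|u|)$. Hence the precondition $N_{f(|u|)}$ of $b_{|u|}$ is not
contained in $W$.

{\em Step 3: $[Z]\in W$.} Otherwise $W$ has no bracket. Its visible tokens
outside $Z$ are then tokens $b_j$ with $N_j\subseteq N_{f(j)}\subseteq Z$, and
possibly $c$ if some $t_k$ is present. If $Z=N_j$, no $t_k$ is derivable, for
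lack of a token $s_v$. If $Z=V_u$, no $t_k$ is present, by (b). If $Z=Y_u$, then
$W$ does not contain both $b_{|u|}$ and $c$, by Step~2. In all three cases
$W\cap A\subseteq M(Z)$ and $W\cup\{[Z]\}$ satisfies (a)--(d). This contradicts
closure.

{\em Step 4: $W\cup C(Z)$ is consistent.} Its visible part lies in $M(Z)$. Since
$[Z]\in W$, conditions (a), (b) and (d) are vacuous unless $Z=Y_u$. In that case
the only named token being added is $e_u$, and Step~2 shows that (b) still
holds.

By Steps 3 and 4 and closure, $C(Z)\subseteq W$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{dominated}]
Combine Lemmas~\ref{hascut}--\ref{sufficient} with Theorem~\ref{criterion}.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{dichotomy}(2)]
Let $\G$ be the set of all functions. Then $C_\G$ is Borel, and it is not
representable by Theorem~\ref{dominated}. Given a countable set $\mathcal X$ of
states, let $\G'=\{g\mid N\cup S_g\in\mathcal X\}$. The operators $C_{\G'}$ and
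$C_\G$ agree on $\mathcal X$. Since $\G'$ is countable, it is dominated and
$C_{\G'}$ is Borel. By Theorems~\ref{dominated} and~\ref{criterion}, a countable
structure represents $C_{\G'}$. So $C_\G$ obeys every countable rule that holds
of all operators represented by countable structures. \qed
\end{proof}

Representability can even depend on the ambient set theory.

\begin{corollary}
For the consistency predicate of Example~\ref{pair}, there is a $\Pi^1_1$
formula defining the relation $a\in C(X)$ of an operator that satisfies cut,
such that ZFC, if consistent, does not decide whether $C$ is representable.
\end{corollary}

\begin{proof}
Assign the names computably, with $P_u=\{p\}$ and $Q_u=\{q\}$. The constructible
functions form a $\Sigma^1_2$ set, and every $\Pi^1_1$ relation contains the
$\Pi^1_1$ graph of a function with the same domain \cite[Ch.~25]{jech}. So there
is a function $h\mapsto y_h$ with $\Pi^1_1$ graph whose domain is the set of
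constructible functions. Let $\G$ be the $\Pi^1_1$ set of the interleavings of
$h$ with $y_h$. If $V=L$, every $h$ occurs, and $\G$ is not dominated. After
collapsing $\omega_1^L$, the set $\G$ is countable and hence dominated. Apply
Theorem~\ref{dominated}. \qed
\end{proof}

\section{Stable compactness and unique extension}

Let $\Con$ be arbitrary again. When extensions are unique, a finite derivation
settles its conclusion for every state that contains its premises and is
consistent with it. The following definition collects the states that are
forced to be of this kind.

\begin{definition}
Let $C$ be an operator, $X$ a state and $Y$ a finite subset of $X$. The
{\em hull} $H(Y,X)$ is the least set $H$ of states such that
\begin{itemize}
\item[] {\rm(H1)} $X\in H$;
\item[] {\rm(H2)} if $Z\in H$, then $C(Z)\in H$;
\item[] {\rm(H3)} if $Y\subseteq Z$ and each finite subset of $Z$ lies in a
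member of $H$, then $Z\in H$.
\end{itemize}
We call $C$ {\em stably compact} if, whenever $a\in C(X)$, there is a finite
$Y\subseteq X$ such that $a\in C(Z)$ for all $Z\in H(Y,X)$.
\end{definition}

Every member of $H(Y,X)$ contains $Y$, and every $Z$ with
$Y\subseteq Z\subseteq C(X)$ is a member. Requiring $a\in C(Z)$ only for these
$Z$ gives {\em supracompactness}, which says that $C$ equals its transform in
the sense of \cite[Definition~4.5]{fl}. Stable compactness is strictly stronger,
even for cumulative operators.

\begin{example}
Take tokens $a$, $x_i$ and $b_n$, with all sets consistent and $N$, $N_n$ as
before. Let $C(Z)=N_n\cup\{a,b_n\}$ if
$N_n\subseteq Z\subseteq N_n\cup\{a,b_n\}$. Let $C(Z)=Z\cup\{a\}$ for all other
$Z\subseteq N\cup\{a\}$, and $C(Z)=Z$ otherwise. This operator is cumulative. It
is supracompact: for a finite state take $Y$ to be the state itself, and for the
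new conclusion $a$ of an infinite state take $Y=\emptyset$.

Now $a\in C(N)$. But if $Y\subseteq N_m$, then $H(Y,N)$ contains in turn
$N_{m+1}$, $N_{m+1}\cup\{a,b_{m+1}\}$ and $N_m\cup\{b_{m+1}\}$, and the last of
these does not yield $a$. So $C$ is not stably compact.
\end{example}

\begin{theorem}\label{unique}
For any consistency predicate on $A$ and any operator $C$, the following are
equivalent.
\begin{enumerate}
\item $C$ is represented by a structure in which each state of $A$ has a unique
extension.
\item $C$ is cumulative and stably compact.
\item $C$ is represented by a structure in which every state, including those
with auxiliary tokens, has a unique extension.
\end{enumerate}
\end{theorem}

We first give the construction for a cumulative, stably compact $C$. Add a token
$h=(Y,X)$ for each state $X$ and each finite $Y\subseteq X$. Write $Y_h=Y$ and
$H_h=H(Y,X)$, and put
\[\textstyle |W|=(W\cap A)\cup\bigcup\{Y_h\mid h\in W\}.\]
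Let $W$ be consistent if $|W|$ is a state and $|W|\in H_h$ for every $h\in W$.
By (H3), this holds of singletons, and it holds of a set exactly when it holds
of all its finite subsets. The defaults are $Y_h\df h$, and $\{h\}\df a$
whenever $a\in C(Z)$ for all $Z\in H_h$.

\begin{lemma}\label{one}
Let $W_0$ be a state of this structure and let $F=C(|W_0|)$. The only extension
of $W_0$ is $E=F\cup\{h\mid F\in H_h\}$.
\end{lemma}

\begin{proof}
We have $|E|=F$, so $E$ is consistent, and $W_0\subseteq E$ by (H2).

Next, $E$ is generated from $W_0$. The defaults $\{h\}\df y$, for $h\in W_0$ and
$y\in Y_h$, supply all of $|W_0|$. For $a\in F$, stable compactness gives a
token $h=(Y,|W_0|)$ with $\{h\}\df a$. This token lies in $E$ by (H1) and (H2),
and its precondition lies in $|W_0|$. So all of $F$ is generated, and then so is
every $h\in E$, as $Y_h\subseteq F$.

By Lemma~\ref{basic} it remains to show that every extension $W$ of $W_0$ lies
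in $E$. Let $W_i=\phi(W_0,W,i)$ and assume $W_i\subseteq E$. Then
$|W_0|\subseteq|W_i|\subseteq F$, so $C(|W_i|)=F$ by cumulativity. If $h$ is
added at the next step, then $Y_h\subseteq W_i$ and $W_i\cup\{h\}$ is
consistent. Hence $|W_i|\in H_h$, so $F\in H_h$ and $h\in E$. If $a$ is added by
$\{h\}\df a$ with $h\in W_i$, then again $|W_i|\in H_h$, so
$a\in C(|W_i|)=F$. Thus $W_{i+1}\subseteq E$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{unique}]
Lemma~\ref{one} shows that (2) implies (3), and (3) implies (1) trivially.
Assume (1), and let $E(X)$ be the extension of $X$. If
$X\subseteq Z\subseteq C(X)$, then $E(Z)=E(X)$ by Lemma~\ref{basic}(3). So $C$
is cumulative.

Given $a\in C(X)$, choose a derivation $D\subseteq E(X)$ from $X$ that contains
$a$, and put $Y=D\cap X$. Let $U$ be the set of states $Z\subseteq A$ such that
$Y\subseteq Z$ and $Z\cup D$ is consistent. For $Z\in U$, Lemma~\ref{basic}(2)
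and uniqueness give $D\subseteq E(Z)$. Hence $a\in C(Z)$ and $C(Z)\in U$. The
set $U$ also satisfies (H1) and (H3), so it contains $H(Y,X)$. Thus $C$ is
stably compact. \qed
\end{proof}

\begin{corollary}
For every consistency predicate on $A$, the operators representable with unique
extensions are axiomatized by countable rules. Cut and cautious monotony alone
axiomatize them if and only if there is no infinite state.
\end{corollary}

\begin{proof}
By induction on (H1)--(H3), the membership of a state in a hull is guaranteed by
countably many values of $C$, since a state has only countably many finite
subsets. A failure of stable compactness at $X$ and $a$ needs one such
membership, and one further value, for each finite $Y\subseteq X$. So every
operator violating (2) has countably many values that no operator satisfying
(2) shares. The rules forbidding these patterns of values form an
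axiomatization.

If all states are finite and $C$ is cumulative, then
$H(X,X)=\{Z\mid X\subseteq Z\subseteq C(X)\}$, and stable compactness follows.
If $X\cup\{a\}$ is an infinite state with $a\notin X$, let $C(X)=X\cup\{a\}$ and
let $C$ fix all other states. This operator is cumulative. It is not stably
compact, because each finite $Y\subseteq X$ lies in $H(Y,X)$ and has
$a\notin C(Y)$. \qed
\end{proof}

\end{document}
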